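# One Pair of Bayes Nets for Three Planning Equivalence Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dekhtyar, Goldsmith and Pearce showed that it is coNP-complete to decide whether a polynomial-time planner returns the same plan for two Bayes nets on one graph. They also showed that it is $\mathrm{coNP}^{\mathrm{PP}}$-hard to decide whether the nets' success probabilities, or their optimal values, agree within a given tolerance. We derive all three lower bounds from one construction and one identity, assuming only the standard completeness of SAT and EMAJSAT.

Subarea: *belief networks*.

Keywords: *Bayes nets, stochastic planning, model equivalence, computational complexity*.

## 1 Introduction

Two experts may agree on the graph of a Bayes net and still supply different probabilities for it. If the net is to be used for planning, their disagreement needs resolving only when it affects the planning. Dekhtyar, Goldsmith and Pearce [4] made this precise with three questions, each to be asked at every state:

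1. Does a given planner choose the same action in both nets?
2. Are its probabilities of reaching a goal within a given tolerance of each other?
3. Are the optimal values within a given tolerance of each other?

Their main result is that the first problem is *coNP-complete* for polynomial-time planners, and that the other two are $\mathrm{coNP}^{\mathrm{PP}}$-*hard*. We give a simpler proof of this result.

The proof in [4], the only earlier one we know, makes the controller search for a truth assignment. It uses two pairs of nets, actions that write assignments into the state, and plans that advance through the assignments in lexicographic order. The second pair adds a timekeeper node to stop the process, and its analysis passes from a good assignment to its lexicographic predecessor.

Our main observation is that *the search is unnecessary, because each question already ranges over all states*. We store the assignment in the state and never change it. This removes the assignment-writing actions, the successor plans, the predecessor argument and the timekeeper. A single pair of nets then serves for all three problems, and its analysis consists of computing the probability that one step ends in a goal state.

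The nets have binary variables, two actions, explicit tables and at most two parents per node. They differ in one row of one table. To evaluate a formula inside a net we use the encoding of Park and Darwiche [9], which we give in full.

Section 2 fixes the model, and Section 3 constructs the nets. Sections 4 and 5 prove the results of [4], numbered as they are there. Section 6 treats variants and is not needed for the main proof. Section 7 describes what we owe to earlier work.

## 2 Definitions

**Definition 1** *Let $V$ be a set of variables with finite domains, and let $V'=\{v' : v\in V\}$ represent the same variables one step later. A* state *assigns a value to each variable of $V$. A* Bayes net *for planning consists of:*

- *a directed acyclic graph on $V\cup V'$ in which the nodes of $V$ have no parents;*
- *a list of* actions*, each giving a conditional probability table for every node of $V'$;*
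- *a set of* goal states*, or a* utility function *$r$ on states.*

To take an action in state $s$, assign $s$ to $V$ and draw the nodes of $V'$ from the action's tables in topological order. The values drawn form the next state.

Arcs within $V'$ are allowed. The reductions in [4] use such arcs too, since their clause nodes respond to their variable nodes within one step. Section 6 covers strictly bipartite nets, as well as nets with no arcs between time steps.

**Definition 2** *A* plan *assigns an action to each state. A* planning algorithm *$\mathcal A$ assigns a plan to each net, and $\mathcal A(B,s)$ denotes the action it chooses for net $B$ in state $s$. It is* tractable *if $\mathcal A(B,s)$ is computable in time polynomial in $|B|$.*

When a tractable algorithm is part of the input, it is given as a program with a time bound in unary. All reductions are polynomial-time many-one reductions.

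## 3 Construction and Example

Let $\varphi(x,y)$ be a Boolean formula in the variables $x=(x_1,\dots,x_k)$ and $y=(y_1,\dots,y_m)$, built from $\neg$ and binary $\wedge,\vee$. We allow $m=0$. For $a\in\{0,1\}^k$, put
$$p(a)=\Pr_{y\in\{0,1\}^m}[\varphi(a,y)=1],$$
where $y$ is uniform.

Take a binary state variable for each $x_i$, for each $y_j$ and for each compound subformula of $\varphi$, and take one more, called $g$. The goal states are those with $g=1$, and the utility of a state is its value of $g$. For $q\in\{0,1\}$, let $T_q$ be the following set of tables.

| Node | Parents | Value |
|---|---|---|
| $x_i'$ | $x_i$ | $x_i$ |
| $y_j'$ | none | a fair coin |
| $\alpha'$, for a compound subformula $\alpha$ | the primed operands of $\alpha$ | the main connective of $\alpha$ applied to the parents |
| $g'$ | $\varphi'$ | $q\wedge\varphi'$ |

The net $B_q$ has two actions. The first, **idle**, has tables $T_0$. The second, **test**, has tables $T_q$.

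The nets $B_0$ and $B_1$ have the same acyclic graph. Every table has at most four rows, so both nets can be written down in polynomial time. They differ only in the row $\varphi'=1$ of the table for $g'$ under **test**.

**Lemma 1** *From any state in which $x=a$, a step with tables $T_q$ ends in a goal state with probability $q\,p(a)$.*

**Proof** The step sets $x'=a$ and draws $y'$ uniformly. By induction on subformulas, each node $\alpha'$ receives the truth value of $\alpha$ at $(a,y')$. Hence $g'=q\wedge\varphi(a,y')$. □

For example, let $\varphi=(x_1\wedge y_1)\vee y_2$. The probabilities that one step ends in a goal state are as follows.

| Current state | **idle**, either net | **test** in $B_0$ | **test** in $B_1$ |
|---|---|---|---|
| $x_1=0$ | 0 | 0 | 1/2 |
| $x_1=1$ | 0 | 0 | 3/4 |

For every formula, the last column is $p(a)$ and the other two are zero. Each lower bound below is read from this table.

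## 4 Detecting Equal Plans

**Definition 3** ([4]) *For nets $B$ and $C$ that differ only in their tables, $\langle B,C,\mathcal A\rangle\in BNPlan$ iff $\mathcal A(B,s)=\mathcal A(C,s)$ for every state $s$.*

**Theorem 1** *$BNPlan$ is* coNP-*hard, even for one fixed tractable planning algorithm.*

**Proof** Let $\mathcal L$ be one-step lookahead. If all tables of the net are deterministic, $\mathcal L$ computes the next state under each action and returns the first action that leads to a goal state. If there is no such action, or the net is not deterministic, it returns the first action of the list. This algorithm is tractable.

Given a formula $\varphi(x)$, build $B_0$ and $B_1$ with $m=0$. Both nets are deterministic, and $p(a)=\varphi(a)$. By Lemma 1, $\mathcal L$ always chooses **idle** in $B_0$, while in $B_1$ it chooses **test** exactly at the states where $x$ satisfies $\varphi$. So $\langle B_0,B_1,\mathcal L\rangle\in BNPlan$ iff $\varphi$ is unsatisfiable, and unsatisfiability is coNP-complete [2]. □

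The upper bound is proved as in [4], under the same tractability assumption.

**Theorem 2** *For tractable planning algorithms, $BNPlan\in\mathrm{coNP}$.*

**Proof** A state at which the two actions differ certifies nonmembership. It has polynomial size and is checked by running the algorithm twice. □

## 5 Detecting Close Probabilities of Plan Success

Write $s=s_0,s_1,s_2,\dots$ for the states visited from $s$. Let $Succ(\mathcal A,B,s,h)$ be the probability that one of $s_1,\dots,s_h$ is a goal state when $\mathcal A$'s plan for $B$ is followed in $B$. Let $V_B(s,h)$ be the maximum, over all plans, of the expectation of $r(s_1)+\dots+r(s_h)$.

**Definition 4** ([4]) *Let $B$ and $C$ be nets that differ only in their tables.*

- *$\langle B,C,\mathcal A,h,\theta\rangle\in SBNPlan$ iff $|Succ(\mathcal A,B,s,h)-Succ(\mathcal A,C,s,h)|\le\theta$ for every state $s$.*
- *$\langle B,C,h,\theta\rangle\in BNValue$ iff $|V_B(s,h)-V_C(s,h)|\le\theta$ for every state $s$.*

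Like [4], we start from the theorem of Littman, Goldsmith and Mundhenk [8] that the following problem is $\mathrm{NP}^{\mathrm{PP}}$-complete (see also [5, Definition 10]).

> EMAJSAT: given $\varphi(x,y)$, is there an $a$ with $p(a)>1/2$?

Thus it is $\mathrm{coNP}^{\mathrm{PP}}$-complete to decide whether
$$p(a)\le 1/2\quad\text{for all } a\in\{0,1\}^k. \tag{$*$}$$

**Theorem 3** *$SBNPlan$ is $\mathrm{coNP}^{\mathrm{PP}}$-hard, even with $h=1$, $\theta=1/2$ and one fixed tractable planning algorithm.*

**Proof** Let $\mathcal A$ always choose the last action of the list, which in our nets is **test**. By Lemma 1, $Succ(\mathcal A,B_q,s,1)=q\,p(a)$ at each state $s$ with $x=a$. The two nets therefore differ by $p(a)$ at $s$. Every $a$ occurs in some state, so $\langle B_0,B_1,\mathcal A,1,\frac12\rangle\in SBNPlan$ iff $(*)$ holds. □

**Corollary 1** *$BNValue$ is $\mathrm{coNP}^{\mathrm{PP}}$-hard, even with $h=1$ and $\theta=1/2$.*

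**Proof** By Lemma 1, $V_{B_q}(s,1)=\max\{0,\,q\,p(a)\}=q\,p(a)$ at each state $s$ with $x=a$. So $\langle B_0,B_1,1,\frac12\rangle\in BNValue$ iff $(*)$ holds. □

This completes the proof of the main result of [4].

Two choices of convention above are harmless. If EMAJSAT is stated with $p(a)\ge1/2$, as in [4], use $\theta=1/2-2^{-m-1}$, since $p(a)$ is a multiple of $2^{-m}$. If the initial state is counted in the definitions, its utility cancels in $BNValue$. In $SBNPlan$, states with $g=1$ then give difference 0, and states with $g=0$ still give every difference $p(a)$.

## 6 Cases That Are No Easier

Small changes to the construction handle other versions of the problems. Throughout, $s$ is a state with $x=a$.

**Any planner.** Theorem 3 and Corollary 1 do not need **idle**. Once it is deleted, each net has just one plan. Hence $SBNPlan$ is $\mathrm{coNP}^{\mathrm{PP}}$-hard for *every* fixed planning algorithm.

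**Exactly equal values.** In both nets, change **idle** so that $g'$ is a fair coin. Then $V_{B_q}(s,1)=\max\{\frac12,\,q\,p(a)\}$, and the two value functions are equal iff $(*)$ holds. So $BNValue$ is $\mathrm{coNP}^{\mathrm{PP}}$-hard with $\theta=0$ as well.

**Longer horizons.** Since $x$ never changes, Lemma 1 applies with the same $a$ at every step, whatever the history. For the algorithm of Theorem 3,
$$Succ(\mathcal A,B_q,s,h)=1-(1-q\,p(a))^h, \qquad\text{and}\qquad V_{B_q}(s,h)=h\,q\,p(a).$$
Both problems are therefore hard at each fixed $h\ge1$, with tolerances $1-2^{-h}$ and $h/2$ respectively.

To keep $\theta=1/2$ at all horizons at once, which is what the timekeeper of [4] achieves, add a bit $w$ with $w'=0$ and put $g'=q\wedge w\wedge\varphi'$. Only the first step can then end in a goal state, and both differences equal $s(w)\,p(a)$.

**No arcs between time steps.** The example and reductions of [4] let an action assign values to designated action variables. In that model we may delete the arcs $x_i\to x_i'$ and let an action choose a value $b$ for $x'$ together with **idle** or **test**. The next state now depends only on the action, and Lemma 1 holds with $p(b)$ in place of $p(a)$.

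Restrict the two planning algorithms to the actions with $b=a$. The proofs of Theorems 1 and 3 are then unchanged. Corollary 1 follows from $V_{B_q}(s,1)=q\max_b p(b)$.

**No arcs within a time step.** For strictly bipartite nets, the three lower bounds hold with a polynomially bounded horizon and a longer lookahead.

Take the parse tree of $e\wedge\varphi$, where $e$ is a new variable, and insert identity gates until all leaves have the same depth $d$. This at most squares the size. Use one state variable for each variable of the formula and one for each gate. In $T_q$, put $e'=q$, treat $x$ and $y$ as before, and let each gate read the *unprimed* values of its operands. The root takes the role of $g$, and $B_q$ is defined from these tables as before.

Values now rise one level per step. At times $1,\dots,d$, the root is determined by $s$ alone, whatever the net and the actions. At time $d+1$, it is 1 with probability $q\,p(a)$ if the first action had tables $T_q$.

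With $h=d+1$, the optimal values therefore differ by exactly $p(a)$. Under **test**, the success probabilities differ by 0 if the root is 1 at one of the times $1,\dots,d$, and by $p(a)$ otherwise. The second case occurs for each $a$: start with $e=0$ and give every gate the value of its subformula. So with $\theta=1/2$, both problems again decide $(*)$.

For $BNPlan$, take $m=0$ and let $\mathcal L$ judge an action by the state reached after $|V|\ge d+1$ repetitions of it. Under $T_q$, the root in that state is $q\wedge\varphi(a)$, so the proof of Theorem 1 applies.

## 7 Related Work

### Equivalence for Planning

The three problems and their complexity bounds are due to Dekhtyar, Goldsmith and Pearce [4]. Our comparisons and numbering refer to their manuscript of December 2001. We keep their choice of SAT and EMAJSAT, their device of comparing a net that evaluates the formula with one that never reaches a goal, and their proof of Theorem 2. Their reductions also use the quantifier over states, in combination with the successor plans. Our contribution is to let that quantifier do the whole job, so that one construction suffices.

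Similar pairings of a universal quantifier with a probability threshold occur elsewhere. Goldsmith and Sloan [6] showed that testing approximate homogeneity of a partition of a factored Markov decision process is $\mathrm{coNP}^{\mathrm{PP}}$-complete. Gaboardi, Nissim and Purser [5] reduce from $(*)$ to verifying differential privacy of randomized circuits. In some of their reductions, the circuit's input carries the assignment, as the state does here.

### Formulas as Bayes Nets

Encoding satisfiability in a Bayes net goes back to Cooper [3]. The version with one node per connective is the one Park and Darwiche [9] use for the MAP problem. Kwisthout and van der Gaag [7] conjoin its output with a switch variable to prove parameter tuning $\mathrm{NP}^{\mathrm{PP}}$-hard. Their network is the closest to ours, and our $q$ and $e$ correspond to their switch. These papers concern inference and tuning, and we use none of their hardness theorems.

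One node per connective has an advantage here over the one node per clause used in [4]. Akmal and Williams [1, Theorem 1.2] showed that EMAJSAT, with threshold "at least half," lies in NP for CNF formulas of any fixed clause width. A clause-based reduction at that threshold must therefore allow long clauses, with compactly represented tables, unless $\mathrm{NP}=\mathrm{NP}^{\mathrm{PP}}$. The construction of Section 3 needs neither a normal form nor compact tables.

## 8 Discussion

The lower bounds have two sources. The quantifier over states supplies the choice of an assignment, and the coins tossed in one step supply the counting. The controller contributes almost nothing, and for success probabilities and values it can be left with a single action.

It follows that few actions, short horizons, small tables and near-total agreement between the experts do not remove the hardness, even in combination. Tractable cases need restrictions of another kind, such as those proposed in [4, Section 6] on the variables a plan may read or on the size of the net's components.
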